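# The ZZ metric has no bounded-index closed form beyond two layers: lower bounds for surrogates read off the entanglement graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** At small bandwidth, one layer of the π-shifted ZZ feature map induces the metric $I+\pi^2Q$, where $Q$ is the signless Laplacian of the entanglement graph. Tekeli, who derived this metric and built a classical surrogate from it, left a closed form for deeper circuits open. We call a formula a closed form if it uses a bounded number of vertex indices; its length and the functions it applies are unrestricted. Five indices suffice for the two-layer metric. At every fixed depth $L\ge3$, we prove unconditionally that no closed form is even approximately correct on all graphs. For each bound on the number of indices, we construct sparse $k$-qubit graphs of unbounded maximum degree on which every closed-form metric errs by a factor $\Omega(k)$. On the same graphs, every closed-form kernel has worst-case error arbitrarily close to $1/2$ or larger, already at bandwidth $O(1/k)$. We also construct regression problems on which the quantum kernel has error $O(1/n+1/k)$ from $n$ samples, while those closed-form kernels barely improve on predicting zero with any prescribed polynomial number of samples. Finally, computing one entry of the metric to within $2^{-k}$ is #P-hard at every fixed $L\ge3$.

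## I. INTRODUCTION

In a quantum kernel method, a circuit supplies the Gram matrix and a classical algorithm does the rest (Havlíček et al., 2019). An explicit formula for the kernel therefore makes the circuit unnecessary, and it also shows what the model assumes about the data.

Such formulas are most plausible when the inputs are scaled by a small bandwidth, as is often needed for generalisation (Shaydulin & Wild, 2022). Flórez-Ablan, Roth, and Schnabel (2025) found that tuned quantum kernels are close to Gaussian kernels, and explained this analytically for a separable encoding.

Tekeli (2026) treated the entangling ZZ feature map. At every depth $L$ its kernel is governed, to leading order, by a quadratic form $M_L$. For one layer, $M_1=I+\pi^2Q$, and the Gaussian kernel with this metric closely matched the circuit on spectroscopic benchmarks. A closed form for $L\ge2$ was left open. Graph-derived surrogates have since been used as baselines for two-layer maps (Saad, Toufah, & El Hafidi, 2026).

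The closest hardness results concern the quantum approximate optimisation algorithm (QAOA). Its expectation values have an explicit formula at depth one (Wang et al., 2018). From depth two they are NP-hard (Wang et al., 2025), and indeed #P-hard (Hadfield, 2026), at exponential precision. Those reductions choose the gate angles, and Hadfield's reaches larger depths by adding identity layers. The metric $M_L$ allows neither: every coupling equals $\pi^2$ and all layers are identical. Moreover, hardness at exponential precision does not rule out a good approximate formula.

Another line of work tests whether circuits can separate graphs that classical invariants confuse (Szegedy, 2019; Beasley & Montanaro, 2026; Miller & Lee, 2026). For that purpose any detectable difference is enough. To exclude approximate surrogates, the difference must be large.

We formalise "closed form" by bounding the number $r$ of vertex indices in a formula. Three indices already express every matrix function of $Q$. We prove the following for the π-shifted map.

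1. **Two layers.** The metric $M_2$ has a five-index closed form and satisfies $M_2\succeq I$. This elementary calculation shows that the depth threshold for the metric is exact.

2. **No approximate closed form from three layers on.** For fixed $L\ge3$ and $r$, there are pairs of sparse $k$-vertex graphs that no $r$-index formula distinguishes, whose metrics differ by a factor $\Omega(k)$. At one pair of inputs and bandwidth $O(1/k)$, one kernel is near 1 and the other near 0.

3. **No predictive equivalence.** For fixed $L\ge3$, $r$ and $\ell$, there are graphs and regression problems on which the quantum kernel needs a number of samples independent of $k$, while $k^\ell$ samples leave every $r$-index kernel close to the trivial error.

4. **Hardness.** For fixed $L\ge3$, computing an entry of $M_L$ to within $2^{-k}$ is #P-hard. No gate angle is part of the input.

The graphs in items 2–4 are specially constructed and have vertices of large degree. Section II develops the construction and Section III proves the main theorems. Sections IV–VI discuss their meaning and limits. Appendix A contains the central calculation.

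## II. METHODS

### A. The feature map and its metric

#### *1. Setup and notation*

Let $G=(V,E)$ be a simple graph on $k$ vertices with adjacency matrix $A$. Put

$$D(\mathbf y)=\exp\Big(-\mathrm i\Big[\sum_{i\in V}y_iZ_i+\sum_{ij\in E}(\pi-y_i)(\pi-y_j)Z_iZ_j\Big]\Big),\qquad|\phi(\mathbf y)\rangle=[D(\mathbf y)H^{\otimes k}]^L|0\rangle^{\otimes k}.$$

The kernel at bandwidth $s$ is $K_G(\mathbf x,\mathbf x')=|\langle\phi(s\mathbf x')|\phi(s\mathbf x)\rangle|^2$. For fixed $G$ and $\mathbf u=\mathbf x-\mathbf x'$, Proposition 3 of Tekeli (2026) gives $1-K_G=s^2\mathbf u^\top M_L\mathbf u+O(s^3)$, where

$$(M_L)_{ij}=\operatorname{Re}\big[\langle\partial_i\phi|\partial_j\phi\rangle-\langle\partial_i\phi|\phi\rangle\langle\phi|\partial_j\phi\rangle\big]_{\mathbf y=0}.\tag{1}$$

We label basis states by their $Z$ eigenvalues $\pm1$ and write

$$\theta=\pi^2,\qquad c=\cos2\theta\approx0.630,\qquad\sigma=\sin2\theta\approx0.777,\qquad\kappa=\cos4\theta\approx-0.207 .$$

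#### *2. Two layers*

For $S,T\subseteq V$ and $z\in\{\pm1\}^S$, put $h_j=2\theta\sum_{i\in S}A_{ij}z_i$ and define, with $z$ uniform,

$$\mathcal C(S,T)=\mathbb E_z\prod_{i\in S\cap T}z_i\prod_{j\in T\setminus S}\mathrm i\sin h_j\prod_{j\notin S\cup T}\cos h_j .$$

**Proposition 1 (Two-layer metric).** *For every graph, $M_2\succeq I$ and*

$$(M_2)_{ij}=(M_1)_{ij}+\sum_{S\ni i,\;T\ni j}(-\pi)^{|S|+|T|-2}\operatorname{Re}\big[\mathcal C(S,T)+\mathcal C(T,S)+\mathcal C(S\triangle T,\emptyset)-\mathcal C(S,\emptyset)\mathcal C(T,\emptyset)\big],\tag{2}$$

*where $S$ and $T$ range over singletons and edges.*

*Proof.* Let $\Gamma_Z=\sum_iu_iZ_i-\pi\sum_{ij\in E}(u_i+u_j)Z_iZ_j$, and let $\Gamma_X$ be the same operator with $X$ in place of $Z$. By (1), $\mathbf u^\top M_2\mathbf u$ is the variance of $\Gamma_Z+\Gamma_X$ in $|\psi\rangle=D(0)|+\rangle^{\otimes k}$. In this state $\langle\Gamma_Z\rangle=0$ and $\langle\Gamma_Z^2\rangle=\mathbf u^\top M_1\mathbf u$.

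Flipping the spins in $S$ multiplies the amplitude $\psi(z)$ by $\exp(\mathrm i\sum_{j\notin S}h_jz_j)$. Averaging over the spins outside $S$ gives $\langle\prod_TZ_j\prod_SX_i\rangle=\mathcal C(S,T)$. Expanding the variance gives (2).

Finally, $X^{\otimes k}$ fixes $\psi$, anticommutes with $\sum_iu_iZ_i$, and commutes with every other term. Hence $\sum_iu_iZ_i\psi$ is orthogonal to $\psi$ and to the image of $\psi$ under the other terms. The variance is at least its squared norm, $\|\mathbf u\|^2$. ■

The method is the one used for depth-one QAOA (Wang et al., 2018). For the path $P_6$, formula (2) gives the band averages $(28.2,16.6,3.0,3.3,0)$. The fitted values in Tekeli (2026) are $(28.17,16.55,2.98,3.26,0.03)$.

### B. Closed forms and indistinguishable graphs

**Definition 1 (Closed form).** Fix $r$ index names, which range over $V$ and may be reused. An *$r$-index closed form* is built from constants and the symbols $A_{ij},\delta_{ij},x_i,x'_i$ by two operations:

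- applying an arbitrary function to finitely many expressions;
- aggregating over an index, that is, applying an arbitrary function to the multiset of values an expression takes as that index runs over $V$.

A closed-form metric has two free indices and does not involve the inputs. A closed-form kernel has no free index. The expression may depend arbitrarily on $k$, $L$ and $s$.

This follows the tensor languages of Geerts and Reutter (2022). Sums, products and maxima are aggregations. Matrix products and traces need three indices. A matrix function of $Q$ is a polynomial in $Q$ whose coefficients are functions of $\operatorname{tr}Q,\dots,\operatorname{tr}Q^k$, so it also needs only three. Tekeli's surrogate $\exp(-s^2\mathbf u^\top M_1\mathbf u)$ uses two indices, and (2) uses five.

To show that two graphs agree on all closed forms, we use the bijective game of Hella (1996). Give each vertex the label $(x_i,x_i')$. An *$r$-system* between $G$ and $G'$ is a family of injective maps, each defined on at most $r$ vertices of $G$ and preserving labels, adjacency and non-adjacency, such that:

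- the family contains the empty map and is closed under restriction;
- for each member $f$ defined on fewer than $r$ vertices, there is a bijection $\beta:V\to V'$ such that $f\cup\{v\mapsto\beta(v)\}$ is a member for every $v$.

We write $G\equiv_rG'$ if such a system exists.

**Lemma 1 (Invariance).** *If $G\equiv_rG'$, every $r$-index closed form without free indices has the same value on both.*

*Proof.* We show by induction that the value of an expression is unchanged when a member $f$ of the system is applied to its free indices. Only aggregation needs comment. At most $r-1$ indices remain free. Restrict $f$ to their values; the bijection $\beta$ then matches the two multisets term by term. ■

The next lemma is a version of the construction of Cai, Fürer, and Immerman (1992). Atserias and Dawar (2019) prove much stronger statements. Write $\alpha(W)$ for the independence number of a graph $W$.

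**Lemma 2 (Equivalent graphs).** *For every $r\ge1$ there are unlabelled graphs $W\equiv_rW'$ with $\alpha(W)\ne\alpha(W')$.*

*Proof.* The vertices of $W$ are the pairs $(v,\mathbf h)$, where $v$ is a vertex of the complete graph on $\{1,\dots,r+1\}$ and $\mathbf h$ assigns bits to the edges at $v$, with even sum. Define $W'$ in the same way, but require an odd sum at $v=1$. Two distinct pairs are adjacent if they have the same $v$ or disagree on a common edge.

An independent set of size $r+1$ is an assignment of bits to all edges with the prescribed parities. It exists in $W$. It does not exist in $W'$, because the parities of any assignment sum to zero.

Say that an edge assignment $\gamma$ has *defect* $v_0$ if it has the parities prescribed for $W'$ everywhere except at $v_0$. The zero assignment has defect 1. For each such $\gamma$, take the map $(v,\mathbf h)\mapsto(v,\mathbf h+\gamma)$, restricted to at most $r$ pairs with $v\neq v_0$. These maps preserve adjacency and non-adjacency.

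If fewer than $r$ pairs are in use, choose an unused $v_1\ne v_0$. Let $\beta$ shift by $\gamma$ when $v\ne v_0$, and by $\gamma+\mathbf 1_{v_0v_1}$ when $v=v_0$. The second assignment has defect $v_1$ and acts as $\gamma$ does on the pairs in use. So $\beta$ has the extension property. ■

### C. Controlling the circuit through its graph

#### *1. Sums over histories*

A *history* of a vertex is the sequence $z\in\{\pm1\}^L$ of its $Z$ values in the $L$ diagonal layers. Insert basis states on both sides of $\langle\phi(\mathbf y')|\phi(\mathbf y)\rangle$. The result is a sum over a ket history $z$ and a bra history $z'$ for each vertex. The diagonal gates contribute phases, and each vertex contributes the weight

$$w(z,z')=\delta_{z_L,z'_L}\prod_{t=1}^L\langle z_t|H|z_{t-1}\rangle\langle z'_t|H|z'_{t-1}\rangle,\qquad z_0=z_0'=1 .$$

Thus $w(z,z)=2^{-L}$ and $\sum|w|\le2^L$.

A *branch* at $v$ is a union of components of $G-v$. Let $|B(z,\mathbf y)\rangle$ be the state obtained by running the circuit on a branch $B$, with $Z_v$ replaced by the number $z_t$ in layer $t$. If $y_v=y'_v=0$ and the branches partition $G-v$, then

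$$\langle\phi(\mathbf y')|\phi(\mathbf y)\rangle=\sum_{z,z'}w(z,z')\prod_B\langle B(z',\mathbf y')|B(z,\mathbf y)\rangle.\tag{3}$$

The *influence* of $B$ is $\mathcal I_B(z,z')=\langle B(z',0)|B(z,0)\rangle$. This is the influence matrix that Lerose, Sonner, and Abanin (2021) study for kicked Ising circuits. By unitarity, it is unchanged if we delete the layers after the last difference between $z$ and $z'$.

#### *2. Trees supply adjustable dephasing*

Put $\varepsilon_d=2^L(3/4)^d$, and let $d_0$ be the least $d$ with $\varepsilon_d\le1/10$. Let $\mathcal T_d$ be the complete $d$-ary tree with $L$ levels. It has at most $d^L$ vertices, and we attach it to a vertex by one edge at its root. Write $\operatorname{dist}$ for Hamming distance.

**Lemma 3 (Dephasing trees).** *For $d\ge d_0$ and all histories $z,z'$,*

$$\big|\mathcal I_{\mathcal T_d}(z,z')-c^{\operatorname{dist}(z,z')}\big|\le\varepsilon_d .$$

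*In particular, $|\mathcal I_{\mathcal T_d}(z,z')|\le3/4$ when $z\ne z'$.*

*Proof.* We prove the bound by induction on $t\le L$, for the tree with $t$ levels and for histories that agree after layer $t$. Keep only the first $t$ layers, and expand over the histories $\zeta,\zeta'$ of the root. The terms with $\zeta=\zeta'$ sum to

$$\mathbb E_\zeta\exp\Big(-\mathrm i\theta\sum_{j\le t}(z_j-z'_j)\zeta_j\Big)=c^{\operatorname{dist}(z,z')}.$$

Every other term of non-zero weight has $\zeta\ne\zeta'$ and $\zeta_t=\zeta'_t$. There are none if $t=1$. For $t>1$, the induction hypothesis bounds the influence of each of the $d$ subtrees by $c+\varepsilon_d\le3/4$. These terms therefore total at most $2^L(3/4)^d$ in modulus. ■

#### *3. Hubs and probes*

A *probe* $P$ is a connected graph with a distinguished *input vertex* $a$ of degree one. We call the neighbour $R$ of $a$ the *relay*. The graph $\operatorname{Hub}_m(P_1,P_2,\dots)$ consists of the listed probes and a new vertex, the *hub*, joined to every input vertex and to $m$ copies of $\mathcal T_{d_0}$.

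We place data only on input vertices. Given a hub history $\xi$, the value $y_a=\eta$ multiplies layer $t$ of the probe by exactly

$$\exp\big(-\mathrm i\eta\,Z_a(1-\pi\xi_t-\pi Z_R)\big).$$

Hence the $j$th derivative of $|P(\xi,\eta)\rangle$ in $\eta$ has norm at most $\Lambda^j$, where $\Lambda=L(1+2\pi)$. Define the *response*

$$F_P(\xi)=\sum_{t=1}^L\big\langle Z_a(1-\pi\xi_t-\pi Z_R)\big\rangle_t\in[-\Lambda,\Lambda],\tag{4}$$

where $\langle\cdot\rangle_t$ is taken in the state of the probe after layer $t$, at $\eta=0$. Taylor expansion of the logarithm gives, for some complex number $V_P(\xi)$ and small $\eta,\eta'$,

$$\langle P(\xi,\eta')|P(\xi,\eta)\rangle=\exp\big(-\mathrm i(\eta-\eta')F_P(\xi)-\eta^2V_P(\xi)+O(|\eta|^3+|\eta\eta'|+\eta'^2)\big).\tag{5}$$

**Lemma 4 (The hub supplies shared random signs).** *In a hub graph with input vertices $a_j$, for $\xi$ uniform on $\{\pm1\}^L$,*

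$$\langle\phi(\mathbf y')|\phi(\mathbf y)\rangle=\mathbb E_\xi\prod_j\langle P_j(\xi,y'_{a_j})|P_j(\xi,y_{a_j})\rangle+O((3/4)^m),\tag{6}$$

$$(M_L)_{a_ia_j}=\operatorname{Cov}_\xi(F_{P_i},F_{P_j})+O((3/4)^m)\qquad(i\ne j),\tag{7}$$

*and $0\le(M_L)_{a_ja_j}\le\Lambda^2$. The implied constants depend only on $L$.*

*Proof.* Apply (3) at the hub. Equal histories give the expectation in (6). By Lemma 3, the other terms and their partial derivatives of order at most two total at most $2^L\Lambda^2(3/4)^m$. Differentiating (6), and using (1) and (5), gives (7). The diagonal bound follows from $\|\partial_{a_j}\phi\|\le\Lambda$. ■

### D. A probe that counts independent sets

Let $W$ have $p$ vertices, $e(W)$ edges and $\iota(W)$ maximum independent sets. Form the set $S=\{o\}\cup\{i,\bar i:i\in V(W)\}$, of size $2p+1$. List the following *links* between its elements, with repetition:

- for each ordered adjacent pair $(i,j)$ of $W$, the three links $ij$, $io$ and $jo$;
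- for each vertex $i$, the link $i\bar i$ twice and the link $\bar io$ once.

For $\zeta\in\{\pm1\}^S$, let $\operatorname{eq}(\zeta)$ count the links whose ends have equal signs. Put $N=2p+2$ and

$$\Phi(W)=\mathbb E_\zeta\Big[\cos\Big(2\theta\sum_{v\in S}\zeta_v\Big)\,\kappa^{N\operatorname{eq}(\zeta)}\Big].$$

**Lemma 5 (Counting).** *For some $|\vartheta|\le1/8$,*

$$\Phi(W)=2^{-2p-1}\,\kappa^{N(2e(W)+p-\alpha(W))}\,\big(2c\,\iota(W)+\vartheta\big).$$

*Thus $\Phi(W)>0$. Given $p$ and $e(W)$, its value to within $2^{-\operatorname{poly}(p)}$ determines $\alpha(W)$ and $\iota(W)$.*

*Proof.* Let $U=\{i:\zeta_i=\zeta_o\}$ span $e(U)$ edges of $W$. A triangle of links contributes 3 if its signs all agree, and 1 otherwise. The triangles therefore contribute $2e(W)+4e(U)$. The other links contribute at least $p-|U|$, with equality exactly when $\zeta_{\bar i}=-\zeta_i$ for all $i$.

Since $|U|-e(U)\le\alpha(W)$, the minimum of $\operatorname{eq}$ is $2e(W)+p-\alpha(W)$. It is attained by exactly $2\iota(W)$ sign vectors. Each has sum $\pm1$, so its cosine factor is $c$. The other vectors give $|\vartheta|\le2^{2p+1}|\kappa|^N\le1/8$.

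The last bracket lies in $[1,2^{p+1}]$, while $\kappa^{-N}>4^{2p+2}$. This determines $\alpha(W)$, and rounding then gives $\iota(W)$. ■

The *core* of our probe has vertices $a$, $R$, a leaf $l$, and the set $S$. The relay $R$ is joined to $a$, to $l$ and to all of $S$. For each link, we add $N$ new vertices joined to its two ends. The links themselves are not edges.

For $\mathbf j=(j_1,j_2,j_3)\in\{0,\dots,L|S|\}^3$, the probe $P(W;\mathbf j,d)$ is the core with copies of $\mathcal T_d$ attached: $j_1$ at $R$, $j_2$ at $l$, and $j_3$ at each vertex of $S$. Hub graphs built from these probes are connected and bipartite, and have fewer than twice as many edges as vertices.

**Proposition 2 (Extraction).** *Fix $L\ge3$. There is a non-constant function $g:\{\pm1\}^L\to\mathbb R$, depending only on $L$, and there are real weights $|\omega_{\mathbf j}|\le2^{\operatorname{poly}(p)}$, depending only on $L$ and $p$, such that for all $W$, $\xi$ and $d\ge d_0$,*

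$$\Big|\sum_{\mathbf j}\omega_{\mathbf j}F_{P(W;\mathbf j,d)}(\xi)-(-\sigma^2)^{p+1}c\,\Phi(W)\,g(\xi)\Big|\le2^{\operatorname{poly}(p)}\varepsilon_d .$$

*The weights and $g$ can be computed to polynomially many bits in polynomial time.*

The proof is in Appendix A. Isolating an extreme coefficient with the help of anchor vertices and balanced gadgets is the strategy of Hadfield (2026), who builds on Wang et al. (2025). Here the interpolation variables come from Lemma 3, since no angle can be varied.

**Proposition 3 (Indistinguishable probes).** *For every $L\ge3$ and $r\ge2$ there are probes $P,P'$ of equal size with the following properties.*

*(a) The function $\Delta=F_P-F_{P'}$ is non-constant.*

*(b) In a disjoint union of hub graphs, with labels supported on the input vertices, replacing any copies of $P$ by $P'$ yields an $\equiv_r$-equivalent labelled graph.*

*Proof.* Take $W\equiv_{2r}W'$ from Lemma 2. They have equally many vertices and edges by Lemma 1, so $\Phi(W)\ne\Phi(W')$ by Lemma 5. For large $d$, Proposition 2 shows that

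$$\sum_{\mathbf j}\omega_{\mathbf j}\big(F_{P(W;\mathbf j,d)}-F_{P(W';\mathbf j,d)}\big)$$

is non-constant. Hence one of the differences is non-constant. Its two probes are $P$ and $P'$, and (a) holds.

For (b), name each vertex by a *tag* and a *tuple*. In a replaced probe, the tuple is the vertex $i$ or ordered edge $(i,j)$ of $W$ or $W'$ that gave rise to the vertex. All other vertices, including $a,R,l,o$ and their trees, have the empty tuple. The tag records the remaining information, including the copy of the probe. Labels depend only on tags. Equality and adjacency depend only on the tags and on which tuple entries coincide.

Take all maps on at most $r$ vertices that keep the tags and apply one member $f$ of the $2r$-system to the tuples. If such a map uses fewer than $r$ vertices, we may restrict $f$ to at most $2r-2$ vertices. Let $\beta$ be a bijection extending $f$, and let $\beta_i$ be one extending $f\cup\{i\mapsto\beta(i)\}$. Then $i\mapsto\beta(i)$ is a bijection on vertices, and $(i,j)\mapsto(\beta(i),\beta_i(j))$ is a bijection on ordered edges. Applying them tag by tag gives the required extension. ■

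## III. RESULTS

### A. No closed form approximates the metric or the kernel

**Theorem 1 (Inapproximability).** *Fix $L\ge3$, $r\ge2$ and $0<\epsilon<1/2$. There is a constant $C$ such that, for infinitely many $k$, there are $k$-vertex graphs $G,G'$ with fewer than $2k$ edges and a vector $\mathbf u\in\{0,\pm1\}^k$ with the following properties.*

*(a) For every multiple $\mathbf x$ of $\mathbf u$, each $r$-index closed form without free indices agrees on $(G,\mathbf x,0)$ and $(G',\mathbf x,0)$.*

*(b) The metrics satisfy $\mathbf u^\top M_L(G)\mathbf u\le Ck$ and $\mathbf u^\top M_L(G')\mathbf u\ge k^2/C$.*

*(c) At every bandwidth $s\ge C/k$, some multiple $\mathbf x\in[-1,1]^k$ of $\mathbf u$ satisfies*

$$K_G(\mathbf x,0)\ge1-\epsilon,\qquad K_{G'}(\mathbf x,0)\le\epsilon .$$

*Proof.* Take $P,P',\Delta$ from Proposition 3. Let $G_m$ be the graph $\operatorname{Hub}_m$ with $2m$ copies of $P$. Let $G'_m$ be obtained by replacing the last $m$ copies by $P'$. Both have the same number of vertices, which is $\Theta(m)$. Let $\mathbf u$ equal $+1$ on the first $m$ input vertices, $-1$ on the last $m$, and 0 elsewhere.

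By Lemma 4,

$$\mathbf u^\top M_L\mathbf u=\operatorname{Var}_\xi\Big(\sum_ju_{a_j}F_{P_j}\Big)+O(m).$$

The sum is zero in $G_m$ and equals $m\Delta$ in $G'_m$. The two quadratic forms are therefore $O(m)$ and $m^2\operatorname{Var}\Delta+O(m)$, with $\operatorname{Var}\Delta>0$.

Next set $\mathbf y=\tau\mathbf u/m$ and $\mathbf y'=0$. By (5) and (6), the squared overlap tends to 1 in $G_m$. In $G'_m$ it tends to

$$\rho=\big|\mathbb E_\xi e^{-\mathrm i\tau\Delta}\big|^2=1-\tau^2\operatorname{Var}\Delta+O(\tau^4).$$

Fix $\tau>0$ with $\rho<1$, and then an integer $q$ with $\rho^q<\epsilon$.

Let $G$ and $G'$ consist of $q$ disjoint copies of $G_m$ and $G'_m$, with $\mathbf u$ repeated on each. Kernels multiply over components and quadratic forms add. For large $m$ this gives (b), and it gives (c) with $\mathbf x=\tau\mathbf u/(ms)$. Part (a) follows from Proposition 3(b) and Lemma 1. ■

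**Corollary 1 (Error of any closed form).** *For the graphs of Theorem 1, an $r$-index metric $\widetilde M$ can satisfy $\widetilde M\preceq M_L\preceq\gamma\widetilde M$ on both only if $\gamma\ge k/C^2$. At every $s\ge C/k$, each $r$-index kernel has error at least $1/2-\epsilon$ on one of them, at some pair of inputs in $[-1,1]^k$.*

*Proof.* The expression $\sum_{ij}x_i\widetilde M_{ij}x_j$ has $r$ indices. Combine (a) with (b) for the metric, and with (c) for the kernel. ■

**Remark 1 (Tightness).** The constant function $1/2$ approximates every fidelity kernel to within $1/2$, so the kernel error is optimal. So is the order of the bandwidth. On graphs with fewer than $2k$ edges and for $s\le1$, the generator of a layer varies by $O(sk)$ in norm over the input cube. Hence $K_G=1-O(s^2k^2)$, and the constant 1 is an accurate surrogate when $s=o(1/k)$. For the metric, Proposition 1 shows that $L\ge3$ is necessary.

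### B. The failure reaches prediction

An inaccurate kernel might still predict well. The next theorem excludes this for a single-index target, even if the learner may combine many closed-form kernels.

**Theorem 2 (Sample separation).** *Fix $L\ge3$, integers $r\ge2$ and $\ell\ge1$, and $\epsilon>0$. There is a constant $C$ such that, for infinitely many $k$, there are a connected $k$-vertex graph $G$ with fewer than $2k$ edges, a distribution on $\{0,\pm1\}^k$, a bandwidth $s\le C/\sqrt k$, and a target $f(\mathbf x)=\cos(\mathbf v^\top\mathbf x)$ with $\mathbb Ef^2\ge1/2$, for which the following hold. The samples are independent and noiseless.*

*(a) Kernel ridge regression with $K_G$, ridge parameter 1 and $n$ samples has expected squared test error at most $C/n+C/k$.*

*(b) Fix in advance at most $k^\ell$ closed-form kernels $\widetilde K$ with $r$ indices, and let $n\le k^\ell$. The best predictor in the span of all the functions $\widetilde K(\cdot,\mathbf x_i)$, $i\le n$, has expected squared test error at least $(1-\epsilon)\mathbb Ef^2$.*

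Part (b) covers ridge regression with any regularisation, and selection of the bandwidth or the formula from any fixed grid of that size.

*Proof.* Take $G=G'_m$ and $\mathbf u$ from the proof of Theorem 1. For $\zeta$ uniform on $\{\pm1\}^m$, let $\mathbf x(\zeta)$ equal $\zeta_j$ at $a_j$, $-\zeta_j$ at $a_{m+j}$, and 0 elsewhere. Put

$$\Sigma=\frac1{\sqrt m}\sum_j\zeta_j,\qquad s=\frac\tau{\sqrt m},\qquad\Omega=\tau(\max\Delta-\min\Delta),\qquad f=\cos\Omega\Sigma .$$

For large $m$ we have $\mathbb Ef^2=\frac12[1+\cos^m(2\Omega/\sqrt m)]\ge\frac12$.

*Choice of $\tau$.* Write $V=V_P+V_{P'}$. Consider the sum of $e^{-\tau^2V(\xi)}$ over the maximisers of $\Delta$, and the same sum over the minimisers. Both are entire in $\tau$ and non-zero at $\tau=0$, so their zeros are isolated. Fix $\tau$ such that neither vanishes, and so large that

$$e^{-\Omega^2}\sum_{j\le2\ell}\frac{\Omega^{2j}}{j!}\le\frac\epsilon4.\tag{8}$$

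*Part (a).* By (5) and (6), uniformly in $\zeta$ and $t\in[0,1]$,

$$K_G\big(\mathbf x(\zeta),t\mathbf u/\sqrt m\big)=\Psi(\Sigma-t)+O(m^{-1/2}),\qquad\Psi(\Sigma)=\big|\mathbb E_\xi e^{-\tau^2V-\mathrm i\tau\Delta\Sigma}\big|^2 .$$

The function $\Psi$ is a real trigonometric sum independent of $m$. By the choice of $\tau$, its coefficient at frequency $\Omega$ is non-zero.

The span of the translates $\Psi(\cdot-t)$ is finite-dimensional, so it contains all derivatives of $\Psi$. A polynomial in $d/d\Sigma$ removes the other frequencies and leaves $e^{\mathrm i\Omega\Sigma}$. Taking real parts expresses $\cos\Omega\Sigma$ as a fixed real combination of translates. Each kernel section has norm 1 in the reproducing kernel Hilbert space. That space therefore contains a function $f^*$ with $\|f^*\|=O(1)$ and $|f^*-f|=O(m^{-1/2})$ on the support of the data.

We finish with the standard leave-one-out argument. Fit $n+1$ samples by minimising $\sum_i(h(\mathbf x_i)-f(\mathbf x_i))^2+\|h\|^2$. Comparison with $f^*$ bounds the sum of squared residuals by $O(1+n/m)$. If $\mathbf K$ is the Gram matrix, the $i$th leave-one-out residual is the $i$th residual divided by

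$$[(\mathbf K+I)^{-1}]_{ii}\ge\frac1{\mathbf K_{ii}+1}=\frac12 .$$

The expected test error with $n$ samples equals the expected mean squared leave-one-out residual. It is therefore $O(1/n+1/m)$.

*Part (b).* By Proposition 3(b), each $\widetilde K$ takes the same values on our data for $G'_m$ as for $G_m$. In $G_m$, exchanging probes $j$ and $m+j$ is an automorphism, and it changes the sign of $\zeta_j$. Hence each $\widetilde K$ is invariant when any coordinates of $\zeta$ change sign in both arguments.

We now use the dimension argument for invariant learners (compare Kamath, Montasser, & Srebro, 2020; Abbe & Boix-Adserà, 2022). Let $\mathcal P$ be the orthogonal projection of $L^2(\{\pm1\}^m)$ onto the span in the statement. Sign changes preserve the law of the sample, so $\mathbb E\mathcal P$ commutes with them. It is therefore diagonal in the parity basis, with eigenvalues $p_U\in[0,1]$ indexed by $U\subseteq\{1,\dots,m\}$. Its trace gives $\sum_Up_U\le k^{2\ell}$.

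Expanding $e^{\mathrm i\Omega\Sigma}$ as a product gives

$$\hat f(U)^2\le\sin^{2|U|}(\Omega/\sqrt m)\,\cos^{2(m-|U|)}(\Omega/\sqrt m).$$

Thus, for large $m$,

$$\mathbb E\|\mathcal Pf\|^2=\sum_Up_U\hat f(U)^2\le\sum_{|U|\le2\ell}\hat f(U)^2+k^{2\ell}(\Omega^2/m)^{2\ell+1}.$$

The first term is at most $\epsilon/4+o(1)$ by (8) and the Poisson limit. The second tends to zero because $k=\Theta(m)$. For large $m$, the total is at most $\epsilon/2\le\epsilon\,\mathbb Ef^2$. The least error in the span is $\|f\|^2-\|\mathcal Pf\|^2$, which proves (b). ■

### C. Exact evaluation is #P-hard

The last result applies to arbitrary algorithms and does not use Definition 1.

**Theorem 3 (Hardness).** *Fix $L\ge3$. Computing a specified entry of $M_L(G)$ to within $2^{-k}$ is #P-hard under polynomial-time Turing reductions. This holds even for connected bipartite graphs with $k$ vertices and fewer than $2k$ edges.*

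*Proof.* Counting the perfect matchings of a bipartite graph is #P-complete (Valiant, 1979). That count is determined by $\alpha(W)$ and $\iota(W)$ for the line graph $W$.

For each pair $\mathbf j,\mathbf j'$, query the entry of $M_L$ at the two input vertices of $\operatorname{Hub}_m(P(W;\mathbf j,d),P(W;\mathbf j',d))$. Each such graph has at least $m$ vertices. Sum the answers with weights $\omega_{\mathbf j}\omega_{\mathbf j'}$. By (7) and Proposition 2, the result differs from

$$\sigma^{4p+4}c^2\,\Phi(W)^2\operatorname{Var}g$$

by at most $2^{\operatorname{poly}(p)}\big((3/4)^m+\varepsilon_d\big)$, where the polynomial does not depend on $m$ or $d$.

The number $\operatorname{Var}g$ is a positive constant. Taking $m$ and $d$ to be sufficiently large polynomials in $p$ therefore gives $\Phi(W)$ to the precision required by Lemma 5. There are polynomially many queries, and each has polynomial size because $L$ is fixed. ■

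## IV. DISCUSSION

### A. The third layer makes a global correlation visible

Formula (2) involves only low-order correlations of the first-layer state. With a third layer, the relay's ket and bra histories can differ in layer two and agree again afterwards. That term contains the joint $X$ correlation of all the relay's neighbours, which is the partition function $\Phi$. At $L=2$ the same term has weight zero.

### B. The hub turns a small difference into a large one

The responses of $P$ and $P'$ may differ very little. However, all probes see the same hub history. Their mean responses add coherently and contribute order $m^2$ to the metric, while their separate fluctuations contribute only order $m$. This is why the failure of exact formulas extends to approximate ones.

### C. The obstruction for the metric comes from the π-shift

With the unshifted pair phase $y_iy_j$, we have $D(0)=I$ and the first-order generator is $\sum_iu_iZ_i$. In even layers it acts on $|0\rangle^{\otimes k}$ as a scalar. Hence $M_L=\lceil L/2\rceil^2I$ for every graph. The shift that Tekeli identified as the source of anisotropy is thus also the source of the metric's complexity.

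## V. LIMITATIONS

**The examples are worst cases.** The graphs depend on $r$, the inputs vanish on most qubits, and we have not optimised the constants. Large degree is necessary for the metric result. At fixed depth and bounded degree, each entry of $M_L$ depends on a subgraph of bounded size and so has a closed form.

**Theorem 2 is not a quantum advantage.** For fixed $L$ and $r$, equation (3) evaluates the kernel of those graphs efficiently. The theorem separates the circuit from closed-form kernels. It does not cover metrics learned freely from the data.

**Intermediate precision remains open.** Theorem 3 requires exponential precision. We do not determine whether a classical algorithm can approximate $M_L$ to inverse-polynomial error at every fixed depth. We also do not show that the factor $\Omega(k)$ is the largest possible.

**At two layers we settle only the metric.** Proposition 1 gives no uniform approximation of the two-layer kernel as $k$ grows.

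## VI. CONCLUSIONS

On general graphs, the metric of the π-shifted ZZ feature map has a bounded-index closed form exactly when the circuit has at most two layers. At each greater depth, every such formula fails by an unbounded factor on some sparse graphs, and no closed-form kernel predicts as well as the circuit on all graphs and targets. Extending Tekeli's surrogate to these depths therefore requires either restricting the graphs or going beyond bounded-index formulas.

## APPENDIX A. PROOF OF PROPOSITION 2

**Step 1 (Trees become variables).** The response (4) is the history sum of the probe with the factor $\sum_tz^a_t(1-\pi\xi_t-\pi z^R_t)$ inserted. Summing over the vertices of each tree leaves its influence. What remains is a sum over core histories, of total absolute weight at most $\Lambda2^{L|\mathrm{core}|}=2^{\operatorname{poly}(p)}$.

Define $\Pi_\xi(\lambda,\mu,\nu)$ as this sum with the product of tree influences replaced by

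$$\lambda^{\operatorname{dist}(z^R,z'^R)}\;\mu^{\operatorname{dist}(z^l,z'^l)}\prod_{v\in S}\nu^{\operatorname{dist}(z^v,z'^v)}.$$

There are polynomially many trees, and all influences have modulus at most one. Replacing them one at a time, Lemma 3 gives

$$\big|F_{P(W;\mathbf j,d)}(\xi)-\Pi_\xi(c^{j_1},c^{j_2},c^{j_3})\big|\le2^{\operatorname{poly}(p)}\varepsilon_d .$$

**Step 2 (Interpolation).** The polynomial $\Pi_\xi$ has degree at most $L|S|$ in each variable. Lagrange interpolation expresses its coefficient of $\lambda\mu\nu^{|S|}$ as $\sum_{\mathbf j}\omega_{\mathbf j}\Pi_\xi(c^{j_1},c^{j_2},c^{j_3})$. The nodes lie in $(0,1]$ and are separated by at least $(1-c)c^{L|S|}$. The weights therefore have the stated size and can be computed efficiently. It remains to evaluate this coefficient.

**Step 3 (The relay).** Sum first over all vertices other than $R$. This gives

$$\Pi_\xi=\sum_{z,z'}w(z,z')\,\lambda^{\operatorname{dist}(z,z')}\,\mathcal J_\xi(z,z')\,\mathcal I_l(z,z';\mu)\,\mathcal I_S(z,z';\nu).$$

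The last three factors come from $a$ with the insertion, from $l$, and from $S$ with the link vertices.

Each factor is computed by evolving an operator on its branch, starting from the projector onto the all-zero state, and taking the trace. Layer $t$ conjugates by Hadamard gates. It then multiplies on the left by the diagonal gate for $z_t$, and on the right by the adjoint of the gate for $z_t'$. Finally, it multiplies the off-diagonal entries of qubit $l$ by $\mu$, and those of each qubit in $S$ by $\nu$. The layer preserves the trace whenever $z_t=z'_t$.

The coefficient of $\lambda$ selects the histories that differ in exactly one layer $t_0$. For these, $\mathcal I_l$ and $\mathcal I_S$ have the form

$$\operatorname{tr}\Big[\varrho\prod_v(c-\mathrm i\sigma z_{t_0}Z_v)\Big],\tag{9}$$

where $v$ runs over the neighbours of $R$ in the branch, and $\varrho$ is the operator just after the Hadamard gates of layer $t_0$.

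**Step 4 (The leaf selects layer two).** Write a one-qubit operator as $\frac12(v_0I+v_1X+v_2Y+v_3Z)$. Conjugation by $H$ sends $(v_1,v_2,v_3)$ to $(v_3,-v_2,v_1)$. Conjugation by $e^{-\mathrm i\gamma Z}$ rotates $(v_1,v_2)$ by $2\gamma$. Damping multiplies $(v_1,v_2)$ by $\mu$.

For the leaf, (9) equals $c-\mathrm i\sigma z_{t_0}v_3$. If $t_0=1$ then $v_3=0$, and if $t_0=2$ then $v_3=\mu c$. If $t_0\ge3$ then $\mu^2$ divides $v_3$: the whole vector acquires a factor $\mu$ in layer 1, and this coordinate acquires another in layer $t_0-1$. The coefficient of $\mu$ is therefore $-\mathrm i\sigma cz_2$ when $t_0=2$, and zero otherwise.

From now on, $z'$ is $z$ with its second entry reversed. Since $L\ge3$, we have $z_L=z'_L$ and $w(z,z')=2^{-L}z_1z_3$.

**Step 5 (The set $S$ gives $\Phi$).** Let $|\chi\rangle$ be the undamped state of the branch containing $S$ after layer 1. By (9),

$$\mathcal I_S=\Big\langle\chi\Big|\prod_{v\in S}(c-\mathrm i\sigma z_2\nu X_v)\Big|\chi\Big\rangle .$$

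Its coefficient of $\nu^{|S|}$ is $(-\mathrm i\sigma z_2)^{2p+1}\langle\chi|\prod_SX_v|\chi\rangle$.

Each edge in this branch, and each edge from it to $R$, has exactly one end in $S$. Flipping all spins $\zeta_v$ in $S$ thus reverses every phase. Averaging over a link vertex with ends $v,v'$ gives $\cos(2\theta(\zeta_v+\zeta_{v'}))$, which is $\kappa$ for equal signs and 1 otherwise. The edges to $R$ give $\exp(2\mathrm i\theta z_1\sum_v\zeta_v)$, and the symmetry $\zeta\mapsto-\zeta$ replaces this by a cosine. Hence $\langle\chi|\prod_SX_v|\chi\rangle=\Phi(W)$.

Since $(-\mathrm i\sigma z_2)^{2p+2}=(-\sigma^2)^{p+1}$, the coefficient of $\lambda\mu\nu^{|S|}$ in $\Pi_\xi$ is

$$(-\sigma^2)^{p+1}c\,\Phi(W)\,g(\xi),\qquad g(\xi)=\mathbb E_z\big[z_1z_3\,\mathcal J_\xi(z,z')\big].$$

The function $g$ does not depend on $W$.

**Step 6 (The function $g$ is non-constant).** Insertions in layers 1 and 2 give traces independent of $z_3$, so they vanish in the average. An insertion in layer $t\ge3$ gives $(1-\pi\xi_t-\pi z_t)v_3$, where $v$ describes the operator on $a$ just after the $t$th Hadamard gate. We follow $v$, averaging over each $z_t$ as it occurs.

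Layer 1 starts from $(1,0,0)$ and rotates by $2\theta(\xi_1+z_1)$. Averaging with weight $z_1$ gives $v_0=0$ and $v=(-\sigma^2\xi_1,\sigma c,0)$. The second Hadamard gate turns this into $(0,-\sigma c,-\sigma^2\xi_1)$.

In layer 2 the relay multiplies by $e^{-\mathrm i\theta z_2Z}$ on both sides. This fixes $X$ and $Y$ and, after averaging over $z_2$, sends $Z$ to $cZ$. The hub rotates by $2\theta\xi_2$. After the third Hadamard gate,

$$v=(-\sigma^2c\,\xi_1,\;\sigma c^2,\;\sigma^2c\,\xi_2).$$

If $L=3$, averaging with weight $z_3$ gives $g(\xi)=-\pi\sigma^2c\,\xi_2$, which is non-constant.

If $L\ge4$, only the insertion in layer $L$ depends on $\xi_L$, and it contributes $(1-\pi\xi_L)v_3$. It suffices to choose $\xi_3,\dots,\xi_{L-1}$ so that this last $v_3$ is non-zero. Averaging with weight $z_3$ acts on $(v_1,v_2)$ as $\sigma$ times a quarter turn. Averaging over a later $z_t$ multiplies $(v_1,v_2)$ by $c$. Both maps are invertible.

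Because $\sin4\theta=2\sigma c\ne0$, the rotations of a non-zero planar vector by $+2\theta$ and $-2\theta$ are linearly independent. So whenever $(v_1,v_2)\ne0$, the choice of $\xi_t$ can make either prescribed coordinate non-zero. We start from $v_2=\sigma c^2\ne0$. For $3\le t\le L-2$, keep $v_2$ non-zero; the next Hadamard gate preserves this. For $t=L-1$, make $v_1$ non-zero; the last Hadamard gate moves it to $v_3$.

The same recursion shows that each value of $g$ is a fixed polynomial in $\pi,c,\sigma$ with rational coefficients. Thus $g$ is real and efficiently computable. ■
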